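\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Edgeworth expansions of every order for typical weighted sums of
i.i.d.\ random vectors, with optimal dependence on the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weighted sums of $n\ge\max(k,2)$ independent, identically distributed
random vectors in $\R^k$ with zero mean, unit covariance matrix and a finite
absolute moment $\beta_s$ of real order $s\ge4$. On average over weights on the
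unit sphere, the Edgeworth expansion is shown to hold uniformly over convex sets
with error at most $C(s)k^{(s-6)_+/4}\beta_s/n^{(s-2)/2}$. No Cram\'er condition
is needed, and the power of $k$ is optimal for every $s\ge 4$. In particular, the
$O(1/n^{3/2})$ bound of Ayvazyan (2023) holds with an absolute constant. The
expansion extends to Borel sets whose boundary neighbourhoods obey a Gaussian
perimeter bound polynomial in $n$.
\end{abstract}

\section{Introduction and Main Results}

Throughout, $X,X_1,\dots,X_n$ are independent random vectors in $\R^k$ with a
common distribution, $\E X=0$, $\mathrm{Cov}(X)=I$, and $\beta_s=\E\|X\|^s$. We
write $\Phi$ for the standard Gaussian measure, $\phi$ for its density and
$\mathfrak B$ for the class of convex Borel sets. By a theorem of Sazonov
\cite{Saz},
\begin{equation}\label{saz}
\sup_{B\in\mathfrak B}\Big|\Prob\Big(\frac1{\sqrt n}\sum_{j=1}^nX_j\in B\Big)
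-\Phi(B)\Big|\le C(k)\frac{\beta_3}{\sqrt n}.
\end{equation}
Bentkus \cite{Ben} obtained $C(k)=400k^{1/4}$. Recently Ling \cite{Ling} and
Zhilova \cite{Zh} replaced $C(k)$ by an absolute constant, and \cite{Zh} also
determines the worst-case error under higher moments. For equal weights, its
order in $n$ remains $1/\sqrt n$.

Faster rates hold for typical weights. Let $F_\theta$ be the distribution of
$\theta_1X_1+\dots+\theta_nX_n$, and let $\E_\theta$ denote the average over the
uniform distribution on the unit sphere $S^{n-1}$. For $k=1$, Klartag and Sodin
\cite{KS} proved that the error of normal approximation is $O(\beta_4/n)$ for
most $\theta$. Ayvazyan and Ulyanov \cite{AU} carried this over to $\R^k$, with a
constant depending on $k$. For $k=1$ and $\E X^3=0$, Bobkov \cite{Bob} reached
the order $\beta_5/n^{3/2}$ by correcting the normal law; see also the monograph
\cite{BCG}. The work closest to ours is that of Ayvazyan \cite{Ay}: if all third
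moments of $X$ vanish, then
\begin{equation}\label{ay}
\E_\theta\sup_{B\in\mathfrak B}|F_\theta(B)-G(B)|\le C(k)\frac{\beta_5}{n^{3/2}}.
\end{equation}
Here $G$ has the density
$\phi\cdot\big(1+\frac3n\sum_{|\alpha|=4}\kappa_\alpha H_\alpha/\alpha!\big)$,
where $\kappa_\alpha$ are the cumulants of $X$ and $H_\alpha$ are the Hermite
polynomials. (The correction is printed in \cite{Ay} with the opposite sign. The
sign above agrees with Bobkov's formula for $k=1$.) The constant $C(k)$ comes
from Fourier inversion in $\R^k$ and is not specified.

We remove the dependence on $k$ from (\ref{ay}), and we find the exact dependence
on $k$ for expansions of every order. For a tensor $T$ of order $r$, let $\|T\|$
be its Hilbert--Schmidt norm and put
$T(\partial)=\sum T_{i_1\dots i_r}\partial_{i_1}\cdots\partial_{i_r}$. Let
$\kappa_r$ be the tensor of cumulants of $X$ of order $r$, and set
$$
\K_r=\frac{(-1)^r}{r!}\kappa_r(\partial),\qquad l_r=\sum_{j=1}^n\theta_j^r .
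$$
Given a real $s\ge4$, let $q$ be the largest integer with $q<s$. The Edgeworth
expansion of $F_\theta$ (see \cite{BR}) is the signed measure
\begin{equation}\label{psi}
\Psi_{\theta,s}=\sum_{j=0}^{q-2}P_j\Phi,\qquad\text{where}\quad
\sum_{j\ge0}u^jP_j=\exp\Big(\sum_{r=3}^qu^{r-2}l_r\K_r\Big)
\end{equation}
as formal series in $u$.

Let $(\partial B)^t$ be the $t$-neighbourhood of the boundary of $B$. For $a>0$,
let $\mathfrak A_a$ be the class of Borel sets $B$ such that
$\Phi((\partial B)^t)\le n^at$ for all $t>0$. Convex sets satisfy
$\Phi((\partial B)^t)\le8k^{1/4}t$ (Ball \cite{Ball}; see also
\cite[Proposition 1.1]{Rai}). Thus $\mathfrak B\subset\mathfrak A_4$ when
$n\ge\max(k,2)$. Moreover, $\mathfrak A_{4+b}$ then contains every set built from
at most $n^b$ convex sets by unions, intersections and complements. If a supremum
over sets is not measurable in $\theta$, then $\E_\theta$ is the outer integral.

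\begin{theorem}\label{t1}
Let $s\ge4$, $\beta_s<\infty$, $n\ge\max(k,2)$ and $a>0$. Then
\begin{align}
\E_\theta\sup_{B\in\mathfrak A_a}|F_\theta(B)-\Psi_{\theta,s}(B)|
&\le C(s,a)\,\frac{\beta_s+\|\kappa_4\|^{(s-2)/2}}{n^{(s-2)/2}}\label{main1}\\
&\le C'(s,a)\,k^{(s-6)_+/4}\frac{\beta_s}{n^{(s-2)/2}},\label{main2}
\end{align}
where $x_+=\max(x,0)$ and the constants depend only on $s$ and $a$. In
particular, both bounds hold over $\mathfrak B$ with constants depending only on
$s$.
\end{theorem}

So the constant in front of $\beta_s/n^{(s-2)/2}$ is free of the dimension for
$4\le s\le6$. For $s>6$ it must grow, and exactly as in (\ref{main2}).

\begin{theorem}\label{t2}
For each $s\ge4$ there is $c(s)>0$ with the following property. For every $k$ and
every $n\ge n_0(s,k)$ there is a distribution of $X$, depending on $s,k,n$, with
zero mean, unit covariance matrix and $\beta_s<\infty$, such that
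$$
\E_\theta\sup_{B\in\mathfrak B}|F_\theta(B)-\Psi_{\theta,s}(B)|
\ge c(s)\,k^{(s-6)_+/4}\frac{\beta_s}{n^{(s-2)/2}}.
$$
\end{theorem}

The case $s=5$ of Theorem \ref{t1} sharpens (\ref{ay}). Note that
$G=\Phi+\frac3n\K_4\Phi$.

\begin{corollary}\label{c1}
If $\beta_5<\infty$, then for all $n$ and $k$
$$
\E_\theta\sup_{B\in\mathfrak B}\big|F_\theta(B)-G(B)-l_3\,\K_3\Phi(B)\big|
\le C\frac{\beta_5}{n^{3/2}},
$$
where $C$ is an absolute constant. If the third moments vanish, then $\K_3=0$,
and (\ref{ay}) holds with $C(k)=C$.
\end{corollary}

Since $\beta_5\ge k^{5/2}$, this bound is small only when $k\ll n^{3/5}$. Moment
bounds on the one-dimensional marginals allow almost linear dimension.

\begin{corollary}\label{c2}
Let $s\ge4$, $0<\gamma<1$, $n\ge2$ and $k\le n^{1-\gamma}$. Put $s'=s+2/\gamma$
and suppose that $\E|\langle X,u\rangle|^{s'}\le b^{s'}$ for all unit vectors
$u$. Then
$$
\E_\theta\sup_{B\in\mathfrak B}|F_\theta(B)-\Psi_{\theta,s}(B)|
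\le C(s,\gamma,b)\Big(\frac kn\Big)^{(s-2)/2}.
$$
\end{corollary}

The proof does not use Fourier inversion. As the summands are identically
distributed, $F_\theta$ does not change when the weights are permuted at random.
We fix half of the sample and show that the permutation alone smooths the
corresponding sum, down to any scale polynomial in $1/n$ and with dimension-free
bounds (Lemmas \ref{traces}--\ref{smooth}). This is the main step. It reduces the
problem to an expansion for smooth test functions (Lemma \ref{lind}).

Several ingredients are known. Expansions for smooth functions under moment
conditions go back to G\"otze and Hipp \cite{GH}, and we obtain ours by
Lindeberg's replacement. Using one block of summands to smooth another is
standard; see \cite{Ling,Zh} for recent instances. Mean squares over the weights
are computed with two independent copies, as in \cite{DF}. They lead to the
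determinant identities of MacMahon and Molien. Related computations with the
cycles of a random permutation appear in \cite{WXY,Zei}.

\section{Notation and auxiliary results}

{\it Notation.} In this section $s\ge4$, $\beta_s<\infty$ and $n\ge\max(k,2)$.
Constants $C,c>0$ may depend on $s$ and on the other fixed parameters of a
statement, but never on $k$, $n$ or the law of $X$. We write $\|\cdot\|_{\op}$
for the operator norm, $\|\cdot\|_p$ for the Schatten norm, $\|\cdot\|_\Phi$ for
the norm of $L^2(\Phi)$, $\|\cdot\|_{\TV}$ for the total variation norm and
$\preceq$ for the order on symmetric matrices. Let $p$ be the smallest multiple
of $4$ with $p\ge2s$. Put
$$
\lambda=\max\{\beta_s^{1/(s-2)},\|\kappa_4\|^{1/2}\},\qquad
\eps=\frac{\lambda}{\sqrt n},\qquad \delta=\frac{\beta_s}{n^{(s-2)/2}}.
$$
Since $\beta_s\ge k^{s/2}$, we have $k\le\lambda^2$ and
$n^{-(s-2)/2}\le\delta\le\eps^{s-2}$. We also use
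$$
\rho_r=\big(\E|\langle X_1,X_2\rangle|^r\big)^{1/2},\qquad
\Gamma=\E\|X\|^2XX^T .
$$

We realize $\theta$ as $g/\|g\|$, where $g$ is a standard Gaussian vector in
$\R^n$ independent of the sample. Let $m=\lceil n/2\rceil$, $J'=\{1,\dots,m\}$
and $J''=\{m+1,\dots,n\}$. For $J\subset\{1,\dots,n\}$, let $F_J$ be the law of
$\sum_{j\in J}\theta_jX_j$ for fixed $\theta$. Define $P_{j,J}$ and $\Psi_J$ by
(\ref{psi}), with $l_r$ replaced by $l_{r,J}=\sum_{j\in J}\theta_j^r$ and $\Phi$
replaced by the normal law $N(0,l_{2,J}I)$.

Let $\mathcal S$ be the space of signed measures whose densities are integrable
together with all their derivatives. For $\nu\in\mathcal S$ put
$$
N_r(\nu)=\sup\{\|T(\partial)\nu\|_{\TV}:\ T\text{ of order }0,1,\dots,r,\ \|T\|\le1\}.
$$
For a finite signed measure $\mu$ and $A>0$, let $\|\mu\|_{[A]}$ be the supremum
of $|\int h\,d\mu|$ over functions with $|h|\le1$ and Lipschitz constant at most
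$n^A$. Clearly $\|\mu\|_{[A]}\le\|\mu\|_{\TV}$ and
$\|\mu*\mu'\|_{[A]}\le\|\mu\|_{[A]}\|\mu'\|_{\TV}$.

\begin{lemma}\label{mom}
One has
\begin{equation}\label{m1}
\tr\Gamma^{(s-2)/2}\le\beta_s,\qquad \rho_4^{(s-2)/2}\le k^{(s-6)_+/4}\beta_s,
\qquad\|\kappa_r\|\le C\rho_r\quad(3\le r\le s),
\end{equation}
\begin{equation}\label{m2}
\|\kappa_3\|\le Ck^{1/4}\lambda,\qquad
\|\kappa_r\|\le C\lambda^{r-2}\quad(4\le r\le s).
\end{equation}
\end{lemma}

\begin{proof}
Put $w=(s-2)/2\ge1$. Let $u_i$ be an orthonormal eigenbasis of $\Gamma$, with
eigenvalues $\gamma_i$. Jensen's inequality for the probability measure
$\langle X,u_i\rangle^2d\Prob$ gives
$\gamma_i^w\le\E\|X\|^{s-2}\langle X,u_i\rangle^2$. Summing over $i$ proves the
first bound. The second follows from
$$
\rho_4^2\le\E\|X_1\|^2\|X_2\|^2\langle X_1,X_2\rangle^2=\sum_i\gamma_i^2
\le k^{(1-2/w)_+}\Big(\sum_i\gamma_i^w\Big)^{2/w}.
$$
Next, $\|\E X^{\otimes j}\|^2=\E\langle X_1,X_2\rangle^j$, so
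$\|\E X^{\otimes j}\|\le\rho_r^{j/r}$ for $j\le r$. Up to permutations of
indices, $\kappa_r$ is a fixed linear combination of tensor products of moments
of total order $r$. This proves the third bound.

Finally, $\rho_2=\sqrt k$, $\rho_s\le\beta_s\le\lambda^{s-2}$ and
$\rho_4=\|\E X^{\otimes4}\|\le\|\kappa_4\|+3k\le4\lambda^2$. Since $\log\rho_r$
is convex in $r$, (\ref{m2}) follows.
\end{proof}

For $J=J'$ or $J''$, arrange the weights with indices in $J$ as
$\theta_{(1)}\le\dots\le\theta_{(|J|)}$, and put
$$
Y_J(\theta)=\sum_{i=1}^{|J|}|\theta_{(i)}^3+\theta_{(|J|+1-i)}^3|,\qquad
W=1+nY_{J'}+nY_{J''}+\sum_rn^{(r-2)/2}\sum_{j=1}^n|\theta_j|^r .
$$
In the last sum, $r$ takes the value $s$ and all integer values $4\le r\le q$.

\begin{lemma}\label{wei}
For every $l\ge2$ one has $\E_\theta W^l\le C(s,l)$.
\end{lemma}

\begin{proof}
The last sum in $W$ is bounded in $L^l$ by Minkowski's inequality and
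$\E|\theta_1|^{rl}\le Cn^{-rl/2}$. Comparing the increasing rearrangements of
$(g_j^3)_{j\in J}$ and $(-g_j^3)_{j\in J}$ gives
$$
Y_J(g)=\int_{\R}\Big|\sum_{j\in J}\big(\I(g_j^3\le t)-\I(-g_j^3\le t)\big)\Big|\,dt .
$$
The summands are independent, symmetric and bounded in modulus by
$\I(|g_j|^3\ge|t|)$. By the inequalities of Khinchin and Minkowski,
$$
(\E Y_J(g)^l)^{1/l}\le C\sqrt n\int_\R\Prob(|g_1|^3\ge|t|)^{1/l}dt\le C\sqrt n .
$$
Since $\|g\|$ and $\theta$ are independent,
$\E Y_J(g)^l=\E\|g\|^{3l}\,\E_\theta Y_J(\theta)^l\ge n^{3l/2}\E_\theta Y_J(\theta)^l$.
\end{proof}

We have $|l_{3,J}|\le Y_J$ and $k\le n$. So (\ref{m2}) shows that for $J=J'$,
$J''$ or $\{1,\dots,n\}$,
\begin{equation}\label{coef}
|l_{r,J}|\,\|\kappa_r\|\le C(W\eps)^{r-2},\qquad 3\le r\le q .
\end{equation}
Hence, for $j\le q-2$, the operator $P_{j,J}$ is a sum of at most $C$ operators
$T(\partial)$ of order at most $3j$ with $\|T\|\le C(W\eps)^j$.

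\begin{lemma}\label{her}
Let $r\ge1$.

{\rm(a)} If $T$ has order $r$, then $T(\partial)\Phi=f\Phi$ with
$\|f\|_\Phi\le\sqrt{r!}\,\|T\|$.

{\rm(b)} If $f$ is a polynomial and $f_d$ is its Hermite component of degree $d$,
then $N_r(f\Phi)^2\le\sum_d(d+r)^r\|f_d\|_\Phi^2$.

{\rm(c)} If $\nu'$ is the image of $\nu\in\mathcal S$ under $x\mapsto x_0+Lx$ and
$\|L^{-1}\|_{\op}\le4$, then $N_r(\nu')\le4^rN_r(\nu)$.
\end{lemma}

\begin{proof}
The relation $f_d\Phi=T_d(\partial)\Phi$ identifies Hermite components of degree
$d$ with symmetric tensors $T_d$ of order $d$, and
$\|f_d\|_\Phi^2=d!\|T_d\|^2$. Symmetrization does not increase the norm of a
tensor, which gives (a).

If $T$ has order $j\le r$ and $\|T\|\le1$, then the $\Phi$-densities of
$(T\otimes T_d)(\partial)\Phi$, $d\ge0$, are orthogonal. Their squared norms are
at most $(d+j)!\|T_d\|^2\le(d+r)^r\|f_d\|_\Phi^2$. This gives (b).

For (c), $T(\partial)\nu'$ is the image of
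$((L^{-1})^{\otimes j}T)(\partial)\nu$.
\end{proof}

\begin{lemma}\label{lind}
There is $r_0=r_0(s)$ such that for $J=J'$ or $J''$, every $\theta$ and every
$\nu\in\mathcal S$,
$$
\|(F_J-\Psi_J)*\nu\|_{\TV}\le C(W\eps)^{s-2}N_{r_0}(\nu).
$$
\end{lemma}

\begin{proof}
We regard finite measures as convolution operators on $\mathcal S$. They commute
with each other and with all $T(\partial)$. For an operator $U$ in the algebra
generated by these, write $U=O(b)$ if $\|U\nu\|_{\TV}\le CbN_r(\nu)$ for all
$\nu\in\mathcal S$, with $C$ and $r$ depending only on $s$. Probability measures
are $O(1)$, and $T(\partial)=O(\|T\|)$ for tensors of bounded order. Also
$O(b)O(b')=O(bb')$, because $\|T\otimes T'\|=\|T\|\|T'\|$.

Put $\tau=W\eps$. If $\tau>1$, then $F_J-\Psi_J=O(\tau^{q-2})$ by (\ref{coef}),
which suffices. Let $\tau\le1$.

Join the summand of weight $\theta_{(i)}$ with that of weight
$\theta_{(|J|+1-i)}$, leaving the middle summand alone if $|J|$ is odd. We obtain
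independent centered vectors $\xi_1,\dots,\xi_N$, with laws $F_1,\dots,F_N$. Put
$$
b_j=(\E\|\xi_j\|^s)^{1/s},\qquad d_j=\sum_{r=3}^q\|\kappa_r(\xi_j)\|,\qquad
D_j=\sum_{r=3}^q\frac{(-1)^r}{r!}\kappa_r(\xi_j)(\partial).
$$
The pairing ensures that $\sum_j\|\kappa_3(\xi_j)\|\le Y_J\|\kappa_3\|$. So
(\ref{m2}) and the definition of $W$ give
\begin{equation}\label{sums}
\sum_jb_j^s\le C\tau^{s-2},\qquad\sum_jd_j\le C\tau .
\end{equation}

Let $G_j$ be the centered normal law with the covariance of $\xi_j$, and let
$e(x)=\sum_{i=0}^qx^i/i!$. By Taylor's formula, translation by $y$ equals
$\sum_{r=0}^q(-1)^ry^{\otimes r}(\partial)/r!$ up to
$O(\min\{\|y\|^q,\|y\|^{q+1}\})$, and hence up to $O(\|y\|^s)$. Integrate this
against $F_j$ and against $G_j$. Both laws have $s$-th absolute moment at most
$Cb_j^s$, and their moment and cumulant tensors of order $r\le q$ have norm at
most $Cb_j^r$. Thus, up to $O(b_j^s)$, the difference $F_j-G_je(D_j)$ is a
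differential operator of bounded order whose coefficient of order $r$ has norm at
most $Cb_j^r$. The coefficients of order $r\le q$ vanish, by the relation between
moments and cumulants. As $b_j\le C$ and $q+1\ge s$,
\begin{equation}\label{step1}
F_j-G_je(D_j)=O(b_j^s).
\end{equation}

Put $E_0=0$ and $E_j=D_1+\dots+D_j=O(\tau)$. Each monomial $x^iy^l$ of
$e(x)e(y)-e(x+y)$ has $l\ge1$ and $i+l>q$. Therefore
\begin{equation}\label{step2}
e(E_{j-1})e(D_j)-e(E_j)=O(d_j\tau^q).
\end{equation}
Let $U_j=e(E_j)G_1\cdots G_jF_{j+1}\cdots F_N$. By (\ref{step1}) and
(\ref{step2}), $U_{j-1}-U_j=O(b_j^s+d_j\tau^q)$, uniformly in $j$. Summing and
using (\ref{sums}), we get
$$
F_J-e(E_N)G_1\cdots G_N=O(\tau^{s-2}).
$$
Here $E_N=\sum_rl_{r,J}\K_r$ and $G_1\cdots G_N=N(0,l_{2,J}I)$. Give
$l_{r,J}\K_r$ the weight $r-2$. The monomials of $e(E_N)$ of weight at most $q-2$
add up to $\sum_{j\le q-2}P_{j,J}$. The others are $O(\tau^{q-1})$ by
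(\ref{coef}), and $q-1\ge s-2$.
\end{proof}

In Lemmas \ref{traces}--\ref{chi}, the vectors $v_1,\dots,v_m\in\R^k$ are fixed
and satisfy
\begin{equation}\label{frame}
\sum_iv_i=0,\qquad\sum_iv_iv_i^T=I,\qquad\sum_i\|v_i\|^s\le\eta\le1 .
\end{equation}
The constants do not depend on these vectors. Let $U$ be the $k\times m$ matrix
with columns $v_i$. Let $\pi$ be a uniform random permutation of $\{1,\dots,m\}$,
and let $\Pi$ be its matrix, $(\Pi x)_i=x_{\pi(i)}$. Put
$$
Q=U\Pi U^T=\sum_iv_iv_{\pi(i)}^T,\qquad\text{so that }\|Q\|_{\op}\le1 .
$$
For a square matrix $M$, let $\chi_d(M)$ be the trace of its $d$-th symmetric
power $\mathrm{Sym}^dM$. This is the complete symmetric polynomial of degree $d$
in the eigenvalues of $M$, and so
\begin{equation}\label{gen}
\sum_{d\ge0}z^d\chi_d(M)=\det(I-zM)^{-1}\qquad(|z|\,\|M\|_{\op}<1).
\end{equation}

\begin{lemma}\label{traces}
For all $b>0$ and integers $r\ge1$, one has $\E\exp(b|\tr Q^r|)\le C(b,r)$.
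\end{lemma}

\begin{proof}
Fix integers $l\ge1$ and $d_1,\dots,d_{2l}\ge0$. For a possibly rectangular
matrix $M$, put $\mathcal R(M)=\bigotimes_i\mathrm{Sym}^{d_i}M$. The map
$\mathcal R$ respects products and transposes. Hence $\mathcal R(U^TU)$ is an
orthogonal projection. So is $\E\mathcal R(\Pi)$, being the average of an
orthogonal representation of a finite group. It follows that
$$
0\le\E\prod_i\chi_{d_i}(Q)=\tr\big(\mathcal R(U^TU)\,\E\mathcal R(\Pi)\big)
\le\tr\E\mathcal R(\Pi)=\E\prod_i\chi_{d_i}(\Pi).
$$
Let $c_j$ be the number of cycles of $\pi$ of length $j$, and put
$w_j=(1-2^{-j})^{-2l}-1$. Expanding by (\ref{gen}), we get for $|z|=1/2$
$$
\E|\det(I-zQ)|^{-2l}\le\E\det(I-\Pi/2)^{-2l}=\E\prod_j(1+w_j)^{c_j}
\le\exp\sum_{j\ge1}\frac{w_j}j=C(l).
$$
The last inequality uses the binomial theorem and the classical formula
$\E\prod_j\binom{c_j}{i_j}=\I(\sum_j ji_j\le m)\prod_j(j^{i_j}i_j!)^{-1}$.

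The function $u(z)=-\log|\det(I-zQ)|=\mathrm{Re}\sum_{j\ge1}z^j\tr Q^j/j$ has
mean zero on the circle $|z|=1/2$. Write $\mathrm{av}$ for the average over this
circle. Taking the $r$-th Fourier coefficient gives
$|\tr Q^r|\le r2^{r+1}\mathrm{av}\,|u|=r2^{r+2}\mathrm{av}\,u_+$. Choose $l$ with
$2l\ge br2^{r+2}$. By Jensen's inequality,
$\exp(b|\tr Q^r|)\le1+\mathrm{av}\,|\det(I-zQ)|^{-2l}$. It remains to take
expectations.
\end{proof}

\begin{lemma}\label{mart}
For every $b\ge1$ there is $\eta=\eta(s,b)>0$ such that (\ref{frame}) implies
$\E\,m^{b\|Q\|_p^p}\le e$.
\end{lemma}

\begin{proof}
By H\"older's inequality,
\begin{equation}\label{room}
1\le k=\sum_i\|v_i\|^2\le m^{1-2/s}\eta^{2/s}.
\end{equation}
In particular, a small $\eta$ forces $m$ to be large.

Write $Q=\sum_iv_{\pi_1(i)}v_{\pi_2(i)}^T$ with independent uniform permutations
$\pi_1,\pi_2$, so that $\pi=\pi_2\pi_1^{-1}$. Let $\E_j$ be the conditional
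expectation given $\pi_1(i),\pi_2(i)$, $i\le j$. Since $\sum v_i=0$,
\begin{equation}\label{doob}
M_j:=\E_jQ=\sum_{i\le j}v_{\pi_1(i)}v_{\pi_2(i)}^T
+\frac1{m-j}\sum_{i,i'\le j}v_{\pi_1(i)}v_{\pi_2(i')}^T .
\end{equation}
Thus $M_0=0$ and $\|M_j\|_{\op}\le1$. Let $j<j_0=\lfloor m/2\rfloor$ and $r=m-j$.
Let $\bar v_1,\bar v_2$ be the means of the $r$ vectors not yet used by $\pi_1$
and $\pi_2$, respectively. From (\ref{doob}), $M_{j+1}-M_j=xy^T$, where
$$
x=\sqrt{\tfrac r{r-1}}\,(v_{\pi_1(j+1)}-\bar v_1),\qquad
y=\sqrt{\tfrac r{r-1}}\,(v_{\pi_2(j+1)}-\bar v_2).
$$
Conditionally, $x$ and $y$ are independent and centered. Since $r-1\ge m/2$,
\begin{equation}\label{inc}
\E_jxx^T\preceq\frac2mI,\qquad\|x\|\le3\eta^{1/s},\qquad\E_j\|x\|^p\le\frac Cm,
\end{equation}
and the same holds for $y$. Put
$$
H=\begin{pmatrix}0&M_j\\M_j^T&0\end{pmatrix},\qquad
\Xi=\begin{pmatrix}0&xy^T\\yx^T&0\end{pmatrix},\qquad
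V_j=\tr H^p=2\|M_j\|_p^p,
$$
and define $\Delta$ and $R$ by $\Delta=V_{j+1}-V_j=p\tr(H^{p-1}\Xi)+R$.

We can write $\Xi=t(e_+e_+^T-e_-e_-^T)$, with $t=\|x\|\|y\|$ and orthonormal
$e_+,e_-$. Both $H$ and $H+\Xi$ are contractions, so
$|\Delta|\le2pt\le18p\eta^{2/s}$ and $|R|\le C$. The linear term of $\Delta$
equals $2p\langle x,H_0y\rangle$, where $H_0$ is a block of $H^{p-1}$ and hence a
contraction. It has conditional mean zero and, by (\ref{inc}), conditional second
moment at most $Ck/m^2$.

The remainder $R$ is a sum of at most $2^p$ traces
$\tr(H^{a_1}\Xi\cdots H^{a_l}\Xi)$ with $l\ge2$ and $\sum a_i=p-l$. Define
$w\ge0$ by $w^{p-2}=\sum_\pm\langle e_\pm,H^{p-2}e_\pm\rangle$. The
Cauchy--Schwarz inequality and Jensen's inequality for spectral measures give
$|\langle e,H^{a_i}e'\rangle|\le w^{a_i}$ for $e,e'\in\{e_+,e_-\}$. So each trace
has modulus at most $2^lt^lw^{p-l}\le2^l(t^2w^{p-2}+t^p)$. This means that
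$$
|R|\le C\big(\tr(H^{p-2}\Xi^2)+t^p\big).
$$
By (\ref{inc}), $\E_j\Xi^2\preceq4km^{-2}I$ and $\E_jt^p\le Cm^{-2}$. By
H\"older's inequality, $\tr H^{p-2}\le(2k)^{2/p}(1+V_j)$. By (\ref{room}) and
$p\ge2s$, $k^{1+2/p}\le m^{1-1/s}$. Altogether,
$$
|\E_j\Delta|+\E_j\Delta^2\le Cm^{-1-1/s}(1+V_j).
$$

Let $u_0=2^pb\log m$ and $0\le u\le u_0+1$. From $e^z\le1+z+z^2e^{|z|}$ we obtain
$$
\E_je^{u\Delta}\le1+C(1+u)^2e^{18pu\eta^{2/s}}m^{-1-1/s}(1+V_j).
$$
Choose $\eta=\eta(s,b)$ so small that $e^{18pu\eta^{2/s}}\le2m^{1/(2s)}$, and
that $2C(2+u_0)^2\le m^{1/(2s)}$ for every $m$ allowed by (\ref{room}). Then
$\E_je^{u\Delta}\le1+(1+V_j)/m$, and hence
$$
\E_je^{u(1+V_{j+1})}\le e^{(u+1/m)(1+V_j)}.
$$
Iterate from $j=j_0-1$, $u=u_0$ down to $j=0$. Since $V_0=0$, this gives
$\E e^{u_0V_{j_0}}\le e$.

Finally, $\pi_1$ is independent of $\pi$, and
$\sum_{i\ne i'}v_iv_{\pi(i')}^T=-Q$. So (\ref{doob}) yields
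$$
\E(M_j\mid\pi)=\Big[\frac jm+\frac1{m-j}\Big(\frac jm-\frac{j(j-1)}{m(m-1)}\Big)\Big]Q
=\frac j{m-1}Q .
$$
As $j_0\ge(m-1)/2$, we get $\|Q\|_p^p\le2^p\E(V_{j_0}\mid\pi)$. Jensen's
inequality completes the proof.
\end{proof}

\begin{lemma}\label{chi}
For every $K\ge1$ there is $\eta=\eta(s,K)>0$ such that (\ref{frame}) implies
$$
\E|\chi_d(Q)|\le C(s,K)\,(2^{-d}+m^{-K}),\qquad0\le d\le m^K .
$$
\end{lemma}

\begin{proof}
Put $Z=\|Q\|_p^p$ and $T=\sum_{r=1}^{p-1}2^r|\tr Q^r|$. Lemma \ref{traces} and
H\"older's inequality give $\E e^{2T}\le C$. The eigenvalues $\zeta_i$ of $Q$
satisfy $|\zeta_i|\le1$ and, by Weyl's inequality, $\sum|\zeta_i|^p\le Z$. For
complex $|w|<1$,
\begin{equation}\label{log}
-\log|1-w|\le\mathrm{Re}\sum_{r=1}^{p-1}\frac{w^r}r
+|w|^p\Big(1+\log\frac1{1-|w|}\Big).
\end{equation}
We sum (\ref{log}) over $w=z\zeta_i$ and apply Cauchy's estimate to (\ref{gen}).

If $Z\le4^{-p}$, then $\|Q\|_{\op}\le1/4$. The circle $|z|=2$ gives
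$|\chi_d(Q)|\le2^{-d}e^{T+1}$.

If $Z>4^{-p}$, use the circle $|z|=1-m^{-K}$, on which $|z|^{-d}\le4$ (note that
(\ref{frame}) forces $m\ge2$). It gives
$$
|\chi_d(Q)|\le4e^Tm^{(K+2)Z}\le4m^{-K}e^Tm^{(K+2+4^pK)Z}.
$$
Now apply the Cauchy--Schwarz inequality and Lemma \ref{mart} with
$b=2(K+2+4^pK)$.
\end{proof}

We return to the sample. Put $\bar X=\frac1m\sum_{i\le m}X_i$ and
$\Sigma=\frac1m\sum_{i\le m}X_iX_i^T-\bar X\bar X^T$. For $0<\eta\le1$ consider
the event
$$
\mathcal E=\Big\{\Sigma\succeq\tfrac14I,\ \ \sum_{i\le m}\|X_i\|^s\le4^{-s}\eta m^{s/2}\Big\}.
$$
On $\mathcal E$, the vectors $v_i=(m\Sigma)^{-1/2}(X_i-\bar X)$ satisfy
(\ref{frame}), because $\sum\|X_i-\bar X\|^s\le2^s\sum\|X_i\|^s$.

\begin{lemma}\label{good}
One has $\Prob(\mathcal E^c)\le C(s,\eta)\delta$.
\end{lemma}

\begin{proof}
Put $\delta'=\beta_sm^{-(s-2)/2}\le C\delta$. We may assume $\delta'\le1/4$. By
Markov's inequality, the second condition in $\mathcal E$ fails with probability
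at most $4^s\delta'/\eta$. The Marcinkiewicz--Zygmund inequality in Hilbert space
gives $\E\|\bar X\|^s\le C\beta_sm^{-s/2}$, so
$\Prob(\|\bar X\|>1/2)\le C\delta'$.

We use the matrix Rosenthal inequality \cite[Corollary 7.4]{MJ}: independent
centered symmetric random matrices $Y_i$ satisfy
$$
\E\Big\|\sum_iY_i\Big\|_p^p\le C(p)\Big(\tr\Big(\sum_i\E Y_i^2\Big)^{p/2}
+\sum_i\E\|Y_i\|_p^p\Big).
$$
Take $\hat X_i=X_i\I(\|X_i\|\le\sqrt m)$ and
$Y_i=(\hat X_i\hat X_i^T-\E\hat X_i\hat X_i^T)/m$, $i\le m$. Then
$\sum\E Y_i^2\preceq\Gamma/m$. By (\ref{m1}),
$\tr(\Gamma/m)^{(s-2)/2}\le\delta'\le1$, and hence
$\tr(\Gamma/m)^{p/2}\le\delta'$. Also
$\sum\E\|Y_i\|_p^p\le2^pm\,\E(\|\hat X_1\|^2/m)^p\le2^p\delta'$. Therefore
$\Prob(\|\sum Y_i\|_{\op}>1/4)\le C\delta'$.

Finally, $\E\hat X_1\hat X_1^T\succeq(1-\delta')I$. Outside the exceptional
events above,
$\Sigma\succeq\E\hat X_1\hat X_1^T+\sum Y_i-\bar X\bar X^T\succeq I/4$.
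\end{proof}

\begin{lemma}\label{smooth}
For every $A>0$ there are signed measures $\nu_g\in\mathcal S$, depending
measurably on $g$, such that for all $r\ge1$
$$
\E_gN_r(\nu_g)^2\le C(s,A,r),\qquad
\E_g\|F_{J'}-\nu_g\|_{[A]}^2\le C(s,A)\,\delta^2 .
$$
\end{lemma}

\begin{proof}
Put $b=2A+s+3$, $K=3b$ and $t=m^{-b}$. Take $\eta=\eta(s,K)$ from Lemma
\ref{chi}. First fix a sample in $\mathcal E$, with the corresponding vectors
$v_i$ and matrix $U$. Let $g'=(g_1,\dots,g_m)$, let $Z$ be an independent
standard Gaussian vector in $\R^k$, and put
$$
Y=U\Pi g',\qquad\tilde Y=e^{-t}Y+\sqrt{1-e^{-2t}}\,Z .
$$
Averaging over $g$, $\Pi$ and $Z$, we have
\begin{equation}\label{disp}
\E\|Y-\tilde Y\|^2=2k(1-e^{-t})\le2m^{1-b}.
\end{equation}
For fixed $g$, the law of $\tilde Y$ is a finite mixture of normal laws with
covariance $(1-e^{-2t})I$. So it equals $f\Phi$ for some $f\in L^2(\Phi)$. With
$h_\alpha=H_\alpha/\sqrt{\alpha!}$, the Hermite components of $f$ are
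$$
f_d=e^{-td}\sum_{|\alpha|=d}\big(\E_\Pi h_\alpha(U\Pi g')\big)h_\alpha .
$$

Let $Y_1,Y_2$ be jointly Gaussian standard vectors with $\E Y_1Y_2^T=M$. Then
$$
\E\,e^{\langle x,Y_1\rangle-\|x\|^2/2}e^{\langle y,Y_2\rangle-\|y\|^2/2}
=e^{\langle x,My\rangle}.
$$
Comparing coefficients, $\E h_\alpha(Y_1)h_\alpha(Y_2)$ is the coefficient of
$y^\alpha$ in $(My)^\alpha$. The sum of these over $|\alpha|=d$ is $\chi_d(M)$.
Apply this to $U\Pi g'$ and $U\Pi'g'$, where $\Pi'$ is an independent copy of
$\Pi$. Since $U\Pi\Pi'^TU^T$ is distributed as $Q$,
$$
\E_g\|f_d\|_\Phi^2=e^{-2td}a_d,\qquad\text{where } a_d=\E\chi_d(Q)\ge0 .
$$

Let $d_0=\lfloor K\log_2m\rfloor$ and $f^*=\sum_{d\le d_0}f_d$. By Lemma
\ref{chi}, $a_d\le C2^{-d}$ for $d\le d_0$. So Lemma \ref{her}(b) gives
\begin{equation}\label{low}
\E_gN_r(f^*\Phi)^2\le C .
\end{equation}
For $d_0<d\le m^K$, Lemma \ref{chi} gives $a_d\le Cm^{-K}$. For $d>m^K$ we use
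(\ref{gen}), which gives $\sum_de^{-td}a_d\le(1-e^{-t})^{-k}\le(2m^b)^m$. Hence
\begin{equation}\label{high}
\E_g\|f-f^*\|_\Phi^2\le Cm^{-K}/t+e^{-tm^K}(2m^b)^m\le Cm^{-2b}.
\end{equation}
The bounds (\ref{disp})--(\ref{high}) are uniform over samples in $\mathcal E$.

Now let the sample be random. By exchangeability, for fixed $g$ the measure
$F_{J'}$ is the law of $\|g\|^{-1}\sum_{i\le m}g_{\pi(i)}X_i$. On $\mathcal E$
this vector equals $\Lambda(Y)$, where
$$
\Lambda(y)=\frac{g_1+\dots+g_m}{\|g\|}\bar X+Ly,\qquad
L=\frac{(m\Sigma)^{1/2}}{\|g\|}.
$$
The event $\mathcal G=\{1\le\|g\|^2\le2n\}$ fails with probability at most
$Ce^{-cn}$. On $\mathcal E\cap\mathcal G$ we have $\|L^{-1}\|_{\op}\le4$. We also
have $\|L\|_{\op}\le n$ there, because $\|X_i\|\le\sqrt m$ for $i\le m$. Define
$$
\nu_g=\I(\mathcal G)\,\E_X\big[\I(\mathcal E)\,(f^*\Phi)\circ\Lambda^{-1}\big],
$$
where $\E_X$ is the average over the sample. Since $\|Y\|\le\|g\|$, for fixed $g$
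the coefficients of $f^*$ are bounded uniformly over the sample. So
$\nu_g\in\mathcal S$ by Lemma \ref{her}. The first claim follows from
(\ref{low}), Lemma \ref{her}(c) and Jensen's inequality.

For the second claim, replace $Y$ by $\tilde Y$ and then $f$ by $f^*$:
$$
\|F_{J'}-\nu_g\|_{[A]}\le\I(\mathcal G^c)+\Prob(\mathcal E^c)
+\E_X\I(\mathcal E)\big(n^{A+1}\E_{\Pi,Z}\|Y-\tilde Y\|+\|f-f^*\|_\Phi\big).
$$
By Lemma \ref{good}, (\ref{disp}) and (\ref{high}), the mean square of the
right-hand side is at most
$C(e^{-cn}+\delta^2+n^{2A+3-b}+n^{-2b})\le C\delta^2$.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{t1}]
The bound (\ref{main2}) follows from (\ref{main1}) and (\ref{m1}). So it suffices
to bound the left-hand side of (\ref{main1}) by $C\eps^{s-2}$. Write
$\Psi=\Psi_{\theta,s}=\psi\Phi$. By (\ref{coef}) and Lemma \ref{her}(a),
\begin{equation}\label{psinorm}
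\|\Psi\|_{\TV}\le\|\psi\|_\Phi\le C(1+W\eps)^{q-2}.
\end{equation}
Together with Lemma \ref{wei}, this settles the case $\eps>1$. Let $\eps\le1$.

Put $A=a+s$ and take $\nu=\nu_g$ from Lemma \ref{smooth}. Since
$F_\theta=F_{J'}*F_{J''}$,
\begin{align*}
F_\theta-\Psi={}&(F_{J'}-\nu)*(F_{J''}-\Psi_{J''})+\nu*(F_{J''}-\Psi_{J''})\\
&+\Psi_{J''}*(F_{J'}-\Psi_{J'})+(\Psi_{J'}*\Psi_{J''}-\Psi)=I_1+I_2+I_3+I_4 .
\end{align*}
Let $\Omega=\{l_{2,J''}\ge1/16\}$. As $|J''|\ge n/3$, the usual tail bounds for
chi-square variables give $\Prob(\Omega^c)\le Ce^{-cn}$. On $\Omega$, Lemma
\ref{her} and (\ref{coef}) give $N_{r_0}(\Psi_{J''})\le CW^s$. Hence, on
$\Omega$,
$$
\|I_1\|_{[A]}\le CW^s\|F_{J'}-\nu\|_{[A]},
$$
and, by Lemma \ref{lind},
$$
\|I_2\|_{\TV}\le C(W\eps)^{s-2}N_{r_0}(\nu),\qquad
\|I_3\|_{\TV}\le CW^s(W\eps)^{s-2}.
$$
Since $P_j=\sum_{i+i'=j}P_{i,J'}P_{i',J''}$, the measure $I_4$ is the sum of
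$P_{i,J'}P_{i',J''}\Phi$ over $i,i'\le q-2$ with $i+i'\ge q-1$. Therefore
$\|I_4\|_{\TV}\le CW^{2s}\eps^{s-2}$. Outside $\Omega$ we use (\ref{psinorm}). In
all cases,
$$
\|F_\theta-\Psi\|_{[A]}\le CW^{2s}\Big(\|F_{J'}-\nu\|_{[A]}
+\eps^{s-2}\big(1+N_{r_0}(\nu)\big)+\I(\Omega^c)\Big).
$$
The Cauchy--Schwarz inequality and Lemmas \ref{wei} and \ref{smooth} now give
\begin{equation}\label{lip}
\E_\theta\|F_\theta-\Psi\|_{[A]}\le C\eps^{s-2}.
\end{equation}

Let $B\in\mathfrak A_a$, $t=n^{-A}$ and $h(x)=(1-\mathrm{dist}(x,B)/t)_+$. Then
$0\le h-\I_B\le\I_{(\partial B)^t}$. So
$$
F_\theta(B)-\Psi(B)\le\int h\,d(F_\theta-\Psi)+|\Psi|\big((\partial B)^t\big)
\le\|F_\theta-\Psi\|_{[A]}+n^{-s/2}\|\psi\|_\Phi .
$$
The complement of $B$ also lies in $\mathfrak A_a$, and both measures have total
mass one. Hence the same bound holds for $|F_\theta(B)-\Psi(B)|$. It does not
depend on $B$. By (\ref{psinorm}), (\ref{lip}) and Lemma \ref{wei}, its mean is
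at most $C\eps^{s-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
For $R\ge1$ let $\xi_R=\sqrt R\,\omega\zeta$, where $\zeta$ is standard normal
and $\omega$ is an independent Bernoulli variable with mean $1/R$. Then $\xi_R$
is symmetric and $\E\xi_R^{2l}=(2l-1)!!\,R^{l-1}$. In particular, its variance is
one.

We first use the familiar obstruction of an atom on a hyperplane. Let $X$ have
independent coordinates, the first distributed as $\xi_n$ and the others standard
normal. For large $n$, $\beta_s\le C(n^{(s-2)/2}+k^{s/2})\le Cn^{(s-2)/2}$. The
convex set $\{x_1=0\}$ has $\Psi_{\theta,s}$-measure zero, and its
$F_\theta$-measure is at least $(1-1/n)^n\ge1/4$. This proves the theorem when
$s\le6$, and also when $k$ is bounded in terms of $s$.

Now let $s>6$. Let the coordinates of $X$ be independent copies of $\xi_R$, and
denote the resulting measures by $F^R_\theta$ and $\Psi^R_\theta$. Consider the
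convex set
$$
B=\Big\{x:\ \sum_{i=1}^kx_i^4\le3k+14\sqrt k\Big\}.
$$
Since $\mathrm{Var}(\zeta^4)=96$, Chebyshev's inequality gives $\Phi(B)\ge1/2$.
Put $R_j=1+jtn/\sqrt k$ for $0\le j\le q$, where $t=t(s)\ge14$ is chosen below.
We may assume $\sqrt k\ge2qt$. For large $n$ we then have
$k\le R_j\le2qtn/\sqrt k\le n$ for $1\le j\le q$.

The cumulant of $\xi_R$ of order $2l$ is a polynomial in $R$ of degree at most
$l-1$, and the odd cumulants vanish. So $\Psi^R_\theta(B)$ is a polynomial in $R$
of degree less than $q$, equal to $\Phi(B)$ at $R=1$. Its $q$-th finite
difference vanishes, whence
$\frac12\le\sum_{j=1}^q\binom qj|\Psi_\theta^{R_j}(B)|$. Thus for some $R=R_j$
with $j\ge1$,
\begin{equation}\label{lb}
\E_\theta|\Psi^R_\theta(B)|\ge2^{-q-1}.
\end{equation}

Fix this $R$. For fixed $\theta$, the coordinates $S_1,\dots,S_k$ of the weighted
sum are independent and identically distributed. Since $l_4\ge1/n$,
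$$
\E S_1^4=3+3(R-1)l_4\ge3+3t/\sqrt k .
$$
By Chebyshev's inequality, $F^R_\theta(B)\le\E S_1^8/(4t^2)$. Let $\omega_i$ be
independent copies of $\omega$. Grouping terms by the number $l$ of distinct
indices, we find
$$
\E_\theta\E S_1^8=105\,\E_\theta\E\Big(R\sum_{i=1}^n\theta_i^2\omega_i\Big)^4
\le C_0\sum_{l=1}^4(R/n)^{4-l}\le4C_0,
$$
with an absolute constant $C_0$. Choose $t$ so that $C_0/t^2\le2^{-q-2}$. Then
(\ref{lb}) gives $\E_\theta|F^R_\theta(B)-\Psi^R_\theta(B)|\ge2^{-q-2}$.

It remains to bound $\beta_s$. The number $N$ of nonzero coordinates of $X$ is
binomial with mean $k/R\le1$, so $\E N^{s/2}\le Ck/R$. Therefore
$$
\frac{\beta_s}{n^{(s-2)/2}}\le\frac{CR^{s/2}\,\E N^{s/2}}{n^{(s-2)/2}}
\le Ck\Big(\frac Rn\Big)^{(s-2)/2}\le Ck^{-(s-6)/4}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Take $s=5$. The bounds (\ref{m1}) do not involve $n$, and they give
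$\rho_3^2\le\rho_4^{3/2}\le\beta_5$. So $\|\kappa_3\|^2\le C\beta_5$ and
$\|\kappa_4\|\le C\beta_5^{2/3}\le C\beta_5$. The formulas for moments on the
sphere give
$$
\E_\theta l_3^2\le\frac{15}{n^2},\qquad\E_\theta l_4=\frac3{n+2},\qquad
\mathrm{Var}_\theta\,l_4=\frac{24(n-1)}{(n+2)^2(n+4)(n+6)}.
$$
If $\delta=\beta_5/n^{3/2}\ge1$, then by Lemma \ref{her}(a) the quantity to be
estimated is at most $C(1+\delta^{2/3}+\delta^{1/2})\le C\delta$. Otherwise
$n\ge\max(k,2)$, and Theorem \ref{t1} applies. It remains to note that
$$
\Psi_{\theta,5}-G-l_3\K_3\Phi=\Big(l_4-\frac3n\Big)\K_4\Phi+\frac12l_3^2\K_3^2\Phi .
$$
By Lemma \ref{her}(a), the mean total variation norm of this measure is at most
$C(\|\kappa_4\|n^{-3/2}+\|\kappa_3\|^2n^{-2})\le C\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
For $2\le r\le s'$, Minkowski's inequality gives $\beta_r\le b^rk^{r/2}$, and
conditioning on $X_2$ gives $\rho_r^2\le b^r\beta_r$. So
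$\|\kappa_r\|\le Ck^{r/4}$ for $3\le r\le s'$, by (\ref{m1}). Apply Theorem
\ref{t1} with $s'$ in place of $s$. Since $(k/n)^{1/\gamma}\le1/n$, the mean
error of $\Psi_{\theta,s'}$ is at most
$$
Ck\,(k/n)^{(s'-2)/2}\le C(k/n)^{(s-2)/2}.
$$
With $W$ defined for $s'$, we have $|l_r|\|\kappa_r\|\le CW(k/n)^{(r-2)/2}$ for
$3\le r<s'$. For $r=3$ this uses $|l_3|\le W/n$ and $k\le n$, and for $r\ge4$ it
uses $r/4\le(r-2)/2$. The difference $\Psi_{\theta,s'}-\Psi_{\theta,s}$ consists
of the terms $P_j\Phi$ with $s-2\le j<s'-2$. By Lemmas \ref{wei} and
\ref{her}(a), each has mean total variation norm at most
$C(k/n)^{j/2}\le C(k/n)^{(s-2)/2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ay} S.\,A.~Ayvazyan, On short Edgeworth expansions for weighted sums of
random vectors, arXiv:2312.14696.

\bibitem{AU} S.\,A.~Ayvazyan, V.\,V.~Ulyanov, A multivariate CLT for ``typical''
weighted sums with rate of convergence of order $O(1/n)$, arXiv:2112.05815.

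\bibitem{Ball} K.~Ball, The reverse isoperimetric problem for Gaussian measure,
Discrete Comput. Geom. 10 (1993), 411--420.

\bibitem{Ben} V.~Bentkus, On the dependence of the Berry--Esseen bound on
dimension, J. Statist. Plann. Inference 113 (2003), 385--402.

\bibitem{BR} R.\,N.~Bhattacharya, R.~Ranga Rao, Normal Approximation and
Asymptotic Expansions, Wiley, 1976.

\bibitem{Bob} S.\,G.~Bobkov, Edgeworth corrections in randomized central limit
theorems, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2256,
Springer, 2020.

\bibitem{BCG} S.\,G.~Bobkov, G.\,P.~Chistyakov, F.~G\"otze, Concentration and
Gaussian Approximation for Randomized Sums, Springer, 2023.

\bibitem{DF} P.~Diaconis, D.~Freedman, Asymptotics of graphical projection
pursuit, Ann. Statist. 12 (1984), 793--815.

\bibitem{GH} F.~G\"otze, C.~Hipp, Asymptotic expansions in the central limit
theorem under moment conditions, Z. Wahrsch. Verw. Gebiete 42 (1978), 67--87.

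\bibitem{KS} B.~Klartag, S.~Sodin, Variations on the Berry--Esseen theorem,
Theory Probab. Appl. 56 (2012), 403--419.

\bibitem{Ling} Z.~Ling, The multivariate Berry--Esseen theorem with an absolute
constant, arXiv:2611.02195.

\bibitem{MJ} L.~Mackey, M.\,I.~Jordan, R.\,Y.~Chen, B.~Farrell, J.\,A.~Tropp,
Matrix concentration inequalities via the method of exchangeable pairs,
Ann. Probab. 42 (2014), 906--945.

\bibitem{Rai} M.~Rai\v{c}, A multivariate Berry--Esseen theorem with explicit
constants, Bernoulli 25 (2019), 2824--2853.

\bibitem{Saz} V.\,V.~Sazonov, On the multi-dimensional central limit theorem,
Sankhy\=a Ser. A 30 (1968), 181--204.

\bibitem{WXY} Y.~Wu, J.~Xu, S.\,H.~Yu, Testing correlation of unlabeled random
graphs, Ann. Appl. Probab. 33 (2023).

\bibitem{Zei} D.~Zeindler, Permutation matrices and the moments of their
characteristic polynomials, arXiv:0910.5069.

\bibitem{Zh} M.~Zhilova, Sharp and explicit Berry--Esseen inequalities over
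convex sets, arXiv:2611.13106.

\end{thebibliography}

\end{document}
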